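# Optimal Active Selection for Dose–Response Curves Does Not Emulate a Trial

Claude

*Autonomous unpublished manuscript*

## Abstract

When outcomes are costly, one can choose which members of an observational pool to measure. A natural aim is to make the measured sample resemble a randomized trial on the target population. We examine this aim for dose–response curves in the product-kernel Gaussian process model of ActiveCQ (Gao & Sejdinovic, 2025).

With a Matérn-$\nu$ kernel on the dose and a large pool, the best $n$ labels have integrated posterior variance asymptotic to $c\,n^{-\theta}\min_\xi\langle\mu,C_\xi^{-\theta}\mu\rangle$. Here $\theta=2\nu/(2\nu+1)$, $c$ is explicit, $\mu$ is the mean embedding of the target, and $C_\xi$ is the covariance operator of a covariate law $\xi$. Every asymptotically optimal selection makes dose and covariates independent in the limit.

With a Gaussian kernel on the covariates, however, the optimal covariate law differs from every target that has a density. The saving in labels can grow exponentially with the covariate dimension $d$. If the target has a reflection or central symmetry, the optimal law is carried by a set of Hausdorff dimension at most $d-1$. In that case, when a fixed fraction of the pool is labeled, the optimal selection probabilities are all zero or one.

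## 1 Introduction

Observational databases often record treatments and covariates for many people, while each outcome needs a test or a follow-up visit. ActiveCQ (Gao & Sejdinovic, 2025) decides which outcomes to acquire. It writes a causal quantity (CQ) as the pairing of a Gaussian process (GP) with a mean embedding. Its total variance reduction (TVR) rule then asks for the subset that minimizes the posterior variance of the CQ, summed over the doses of interest.

Gao and Sejdinovic attribute the success of their method to selected points that line up with the interventional distribution. Classical allocation theory points the same way. With constant noise and a small budget, it selects units in proportion to their importance weights, which reproduces a randomized trial. Both suggest that the trial is the ideal which a good selection should approach.

> **Key Question:** What does the best subset for a causal dose–response curve look like, and is it a randomized trial on the target population?

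**Challenges.** The comparison concerns constants, so rates of convergence cannot settle it. A lower bound must cover all subsets, including clustered and confounded ones. The limiting problem is infinite dimensional and involves an unbounded operator, and its solution need not have a density.

**Contributions.** We find the exact asymptotic risk of random designs, which includes the irreducible uncertainty of the pool (Sec. 4). We identify the optimal risk and the unique limit of optimal subsets, both for large pools and for a fixed labeling fraction (Sec. 5.1). Our main structural result is that, for a Gaussian covariate kernel and a symmetric target, the large-pool limit is singular (Sec. 5.2). We then bound the cost of trial emulation from above and below, without any symmetry assumption (Sec. 6). All proofs are in the appendix.

## 2 Preliminaries

**Causal Curves.** A unit has a dose $a\in[0,1]$ and covariates $x$ in a compact set $\mathcal X\subset\mathbb R^d$. Its outcome is $y=f(a,x)+\varepsilon$, with independent noise $\varepsilon\sim\mathcal N(0,\sigma^2)$, $\sigma>0$. Under the usual identification conditions, the four CQs of ActiveCQ have the form

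$$\tau(a)=\int f(a,x)\,Q(dx)$$

for a probability measure $Q$ on $\mathcal X$, which we treat as known.

- For the average treatment effect, $Q$ is the population law.
- Under distribution shift, $Q$ is the shifted law.
- For the effect on units treated with dose $\tilde a$, $Q=P_{x\mid\tilde a}$.
- For the conditional effect (CATE) at $z$, we have $x=(z,s)$ and $Q=\delta_z\otimes P_{s\mid z}$.

**Kernels and Embeddings.** The prior is $f\sim\mathcal{GP}(0,k_Ak_X)$. Let $H$ be the reproducing kernel Hilbert space of $k_X$, with feature map $\phi$. For a finite nonnegative measure $\xi$ on $\mathcal X$, put

$$\mu=\int\phi\,dQ,\qquad C_\xi=\int\phi\otimes\phi\,d\xi .$$

The following assumption holds throughout.

**Assumption 1.** The dose kernel is Matérn with smoothness $\nu>0$:

$$k_A(a,a')=\frac b{2\pi}\int_{\mathbb R}\frac{e^{i\omega(a-a')}}{(\kappa^2+\omega^2)^{r/2}}\,d\omega,\qquad r=2\nu+1,\quad b,\kappa>0 .$$

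The kernel $k_X$ is continuous and embeds finite signed measures on $\mathcal X$ injectively. Moreover, $\mu(x)>0$ on $\mathcal X$.

Gaussian, rational quadratic and Matérn kernels $k_X$ satisfy this for every $Q$. We write $\mathrm{Leb}$ for the uniform law on $[0,1]$, and set

$$\theta=1-\frac1r,\qquad c=\frac{\sigma^{2\theta}\,b^{1/r}}{r\sin(\pi/r)} .$$

## 3 The Selection Problem

The risk of a labeled set $B$ is the TVR objective over all doses,

$$R(B)=\int_0^1\operatorname{Var}[\tau(a)\mid y_B]\,da .$$

This is the Bayes integrated squared error of the posterior mean.

**Assumption 2.** The pool consists of the first $N$ terms of an i.i.d. sequence with law $\Pi(da,dx)=p(a,x)\,da\,P(dx)$. The covariate law $P$ has support $\mathcal X$, and $p$ is continuous and positive.

Write $\Pi_a=p(a,\cdot)P$. Let $R^*_{n,N}$ be the minimum of $R(B)$ over subsets of the pool of size $n$. By *the trial* we mean $n$ independent draws from $\mathrm{Leb}\otimes Q$.

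**Justification.** With fixed kernels, posterior variances do not depend on observed outcomes. Thus $R^*_{n,N}$ is also the least Bayes risk among sequential strategies that react to outcomes.

## 4 Exact Uncertainty of Causal Curves

**Definition 1.** Let $(e_j)$ be an orthonormal eigenbasis of $C_\xi$, with eigenvalues $\lambda_j$. The *fractional design criterion* is

$$J(\xi)=\langle\mu,C_\xi^{-\theta}\mu\rangle=\sum_j\lambda_j^{-\theta}\langle\mu,e_j\rangle^2\in(0,\infty],$$

where $0^{-\theta}=\infty$ and $\infty\cdot0=0$.

The criterion is finite if $dQ/d\xi\in L^2(\xi)$ (App. A). For a Gaussian $k_X$, it is finite for every nonzero $\xi$ with a density, even if $\xi$ and $Q$ have disjoint supports (Lemma 10).

**Intuition.** Each dose frequency poses a noisy integration problem over the covariates. When the signal is strong, the best covariate design for that problem approaches $Q$. When it is weak, it pays to concentrate on covariates that are highly correlated with the population average. Under a Matérn prior, frequencies with a moderate signal-to-noise ratio account for a fixed share of the risk, however large $n$ is. Summing over frequencies produces the power $\theta$.

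**Theorem 1 (random designs).** Let $B_n$ consist of $n$ independent draws from a law $\zeta=g(a,x)\,da\,\beta(dx)$. Suppose $g$ is continuous and positive, and $\beta$ is a finite measure with $J(\beta)<\infty$. Then

$$n^\theta R(B_n)\longrightarrow c\int_0^1J\big(g(a,\cdot)\beta\big)\,da\qquad\text{in }L^1 .$$

In particular, the trial has risk asymptotic to $cJ(Q)\,n^{-\theta}$. If $J(P)<\infty$, labeling the whole pool leaves a risk asymptotic to $cN^{-\theta}\int J(\Pi_a)\,da$. This evaluates the integrated irreducible uncertainty of ActiveCQ. The exponent does not depend on $d$.

## 5 Optimal Selection for Causal Curves

### 5.1 The Limiting Design

The criterion $J$ has a unique minimizer $\xi^*$ among probability measures on $\mathcal X$ (Lemma 5). For $\rho\in(0,1)$, let $\mathcal W_\rho$ be the set of measurable selection probabilities $w:[0,1]\times\mathcal X\to[0,1]$ with $\int w\,d\Pi=\rho$. Put

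$$\mathcal J(w)=\int_0^1J\big(w(a,\cdot)\Pi_a\big)\,da .$$

Write $\zeta_B$ for the counting measure of the dose–covariate pairs in $B$. Call subsets $B_n$ of size $n$ *asymptotically optimal* if $R(B_n)/R^*_{n,N}\to1$ in probability.

**Theorem 2 (optimal subsets).** Let Assumption 2 hold, let $J(P)<\infty$, and let $n\to\infty$. The following limits hold in probability.

**(a)** If $n/N\to0$, then $n^\theta R^*_{n,N}\to cJ(\xi^*)$. Every asymptotically optimal sequence satisfies $\zeta_{B_n}/n\to\mathrm{Leb}\otimes\xi^*$ weakly.

**(b)** If $n/N\to\rho\in(0,1)$, then $\mathcal J$ has a $\Pi$-a.e. unique minimizer $w^*$ in $\mathcal W_\rho$, and $N^\theta R^*_{n,N}\to c\,\mathcal J(w^*)$. Every asymptotically optimal sequence satisfies $\zeta_{B_n}/N\to w^*\Pi$ weakly.

> **Key Principle:** With a large pool, optimal selection removes confounding as a trial does. It draws covariates from the minimizer of $\langle\mu,C_\xi^{-\theta}\mu\rangle$, which need not be the target law.

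**Remark 1 (greedy selection).** By a theorem of Mussmann (2026), greedy TVR is within a factor $k_{\max}/\sigma^2+e/(e-1)$ of $R^*_{n,N}$, where $k_{\max}$ is the largest prior variance of $f$ (App. D). Theorem 2 therefore shows that its risk has exact order $n^{-\theta}$. We do not prove that it attains the optimal constant.

### 5.2 Singularity of the Optimal Design

We call $k_X$ *Gaussian* if $k_X(x,x')=e^{-|x-x'|^2/2}$. Other lengthscales reduce to this case by a linear change of coordinates.

We call $Q$ *symmetric* if it is invariant under an isometry $\iota\ne\mathrm{id}$ of $\mathbb R^d$ with $\iota^2=\mathrm{id}$. This includes centrally symmetric laws, such as a uniform target on a box. It also includes every CATE target $\delta_z\otimes P_{s\mid z}$, by reflecting the first block of coordinates about $z$. Neither the pool law nor $\mathcal X$ has to be symmetric.

**Theorem 3 (singularity).** Let $k_X$ be Gaussian and $Q$ be symmetric.

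**(a)** The measure $\xi^*$ is carried by a Borel set of Hausdorff dimension at most $d-1$. If $Q$ has a density, then $\xi^*$ and $Q$ are mutually singular, and $\xi^*$ is not carried by the zero set of any nonzero polynomial.

**(b)** Let Assumption 2 hold and let $P$ have a density. Then $J(P)<\infty$, and for every $\rho\in(0,1)$ we have $w^*\in\{0,1\}$ $\Pi$-almost everywhere.

For a single covariate with a uniform target, $\xi^*$ thus has infinite support but is carried by a set of dimension zero.

The bound $d-1$ is sharp. Suppose $\mathcal X$ is a ball and $Q$ has a radial density. Uniqueness makes $\xi^*$ rotation invariant, and by (a) it is not a point mass. Every Borel set carrying $\xi^*$ then contains almost all of some sphere.

## 6 Comparison with Trial Emulation

By Theorems 1 and 2(a), the trial asymptotically needs

$$\Gamma=\big(J(Q)/J(\xi^*)\big)^{1/\theta}$$

times as many labels as optimal selection to reach the same risk. The next result needs no symmetry.

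**Theorem 4 (cost of emulation).**

**(a)** If $k_X$ is Gaussian or rational quadratic and $Q$ has a density, then $\Gamma>1$.

**(b)** Let $k_X$ be Gaussian, $\mathcal X=\mathcal X_1^d$ and $Q=Q_1^{\otimes d}$, where $Q_1$ has a density. Then $\Gamma\ge\Gamma_1^d$, where $\Gamma_1>1$ is the one-dimensional factor.

**(c)** In all cases, $\Gamma\le\big(\max_{\mathcal X}\mu\big/\int\mu\,dQ\big)^2$.

Part (b) keeps the lengthscale fixed and takes $n\to\infty$ for each $d$. Part (c) shows that little is gained when the embedding is nearly flat, as happens for long lengthscales. A singular optimum therefore need not mean a large saving.

**Independent Strata.** Let $\mathcal X$ be finite, let $k_X$ be the delta kernel, and let $Q$ have full support. Then $J(\xi)=\sum_xQ(x)^2\xi(x)^{-\theta}$, so $\xi^*(x)\propto Q(x)^{2/(1+\theta)}$. Optimal selection oversamples the large strata.

**Remark 2 (finite smoothness matters).** Replace $k_A$ by a Gaussian kernel, which is the default in the ActiveCQ experiments. If $\chi^2(Q\|\xi)<\infty$, independent draws from $\mathrm{Leb}\otimes\xi$ then satisfy

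$$\mathbb E R(B_n)\sim\sigma^2\big(1+\chi^2(Q\|\xi)\big)\frac{\log n}{n\log\log n}$$

(App. D). The trial is best among these designs. The effect described here comes from finite smoothness in the dose.

## 7 Related Work

Building on Hübotter et al. (2024), Gao & Sejdinovic (2025) state a pointwise variance bound under a submodularity assumption. It consists of an unevaluated irreducible term and a remainder of order at least $n^{-1/2}$. Mussmann (2026) compares greedy and optimal risks without evaluating either. We evaluate the optimal integrated risk and describe the sets that attain it.

Allocation theory goes back to Neyman (1934). Imberg et al. (2023) treat general subsampling criteria, and Nwankwo et al. (2025) treat outcome annotation for causal effects. These works minimize the asymptotic variance of reweighted estimators, which leads to fractional selection probabilities. Singh et al. (2024) and Kim & Wang (2026) give error rates for kernel dose–response estimators. Chen et al. (2024) study Bayesian estimation of parametric integrals.

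For ordinary noisy GP regression, the rate $n^{-\theta}$ and spectral formulas for learning curves are known (Ritter, 2000; Le Gratiet & Garnier, 2012). Our addition is the covariate criterion $J$, its optimality over all subsets, and the structure of its minimizer.

Several tools are borrowed. Our optimality condition is an equivalence theorem in the sense of Kiefer & Wolfowitz (1960). Zero–one bounded designs are familiar in parametric regression (Fedorov, 1989). The use of analyticity to force an optimizer onto a small set follows Smith (1971). Unlike in Smith's setting, our optimizer can have infinite support, and analyticity must be derived from the hypothesis to be contradicted. For that step we prove a Remez inequality of the kind studied on fractal sets by Brudnyi & Brudnyi (2007).

## 8 Conclusion

Under a Matérn dose kernel, the best subset for a causal curve is governed by a fractional power of a covariance operator. With a large pool it is unconfounded in the limit, but its covariate law can be singular with respect to the population whose curve it estimates.

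These results concern Bayes risk with fixed kernels, constant noise and a known target. We have not treated the information gain criterion. We do not know whether symmetry can be dropped from Theorem 3, whether $\xi^*$ is purely atomic when $d=1$, or whether greedy TVR converges to it.

# Appendix

Dividing outcomes by $\sigma$ replaces $b$ by $b/\sigma^2$ and $R$ by $R/\sigma^2$. We therefore take $\sigma=1$. The letter $A$ denotes finite constants that may change from line to line.

## A The Fractional Criterion

Let $m(dt)=\pi^{-1}\sin(\pi\theta)\,t^{\theta-1}dt$ on $(0,\infty)$, so that $\int(1+t\lambda)^{-1}m(dt)=\lambda^{-\theta}$. Given $\xi$, put $h_t=(\mathrm{Id}+tC_\xi)^{-1}\mu$. This is the unique maximizer in

$$v_\xi(t):=\max_{h\in H}\Big\{2\int h\,dQ-\|h\|^2-t\int h^2d\xi\Big\}=\int h_t\,dQ=\|h_t\|^2+t\int h_t^2\,d\xi.\tag{1}$$

By the spectral theorem, $J(\xi)=\int v_\xi\,dm$. Formula (1) gives $v_\xi(t)\le\|\mu\|^2$. If $dQ/d\xi\in L^2(\xi)$, it also gives $v_\xi(t)\le t^{-1}\int(dQ/d\xi)^2d\xi$, and hence $J(\xi)<\infty$.

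Define the *sensitivity function*

$$\psi_\xi(x)=\int t\,h_t(x)^2\,m(dt).\tag{2}$$

By (1), $\int\psi_\xi\,d\xi\le J(\xi)$.

**Lemma 5.**

1. $J$ is nonincreasing, homogeneous of degree $-\theta$, convex and weakly lower semicontinuous. It is strictly convex where finite, and has a unique minimizer $\xi^*$ among probability measures.
2. If $\xi_j\to\xi$ weakly and all $\xi_j\ge\beta$, where $J(\beta)<\infty$, then $J(\xi_j)\to J(\xi)$.
3. Let $J(\xi)<\infty$ and let $\xi'$ be a finite measure. The quotient $[J(\xi+\epsilon(\xi'-\xi))-J(\xi)]/\epsilon$ is at most $2J(\xi)$ for $0<\epsilon\le1/2$. As $\epsilon\downarrow0$, it decreases to $\int\psi_\xi\,d\xi-\int\psi_\xi\,d\xi'$.
4. A probability measure $\xi$ with $J(\xi)<\infty$ equals $\xi^*$ if and only if $\psi_\xi\le\int\psi_\xi\,d\xi$ on $\mathcal X$. In that case $\psi_\xi$ is constant $\xi$-a.e.

*Proof.* Homogeneity is immediate. Monotonicity and convexity follow from (1). The map $x\mapsto\phi(x)\otimes\phi(x)$ is norm continuous on a compact set. Weak convergence of measures therefore gives norm convergence of $C_\xi$ and pointwise convergence of $v_\xi$. Fatou's lemma gives lower semicontinuity, and domination by $v_\beta$ gives part 2.

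Suppose equality holds, with finite values, in the convexity inequality for a proper mixture of $\xi_0$ and $\xi_1$. Then equality holds for $v(t)$ at almost every $t$. For such $t$, the mixture's maximizer $h_t$ also maximizes (1) for both endpoints. Hence $C_{\xi_0}h_t=C_{\xi_1}h_t$. Letting $t\to0$ gives $\int\mu(x)\phi(x)\,d(\xi_0-\xi_1)=0$, and Assumption 1 yields $\xi_0=\xi_1$. Weak compactness and $J(Q)<\infty$ complete part 1.

For part 3, the upper bound follows from convexity and $J((\xi+\xi')/2)\le2^\theta J(\xi)$. The corresponding quotients of $v(t)$ decrease to $-t\int h_t^2\,d(\xi'-\xi)$, and the one at $\epsilon=1/2$ is $m$-integrable. Monotone convergence gives the limit.

Part 4 follows from part 3. Point masses $\xi'$ give necessity, and convexity gives sufficiency. ∎

## B Risk Asymptotics

The space $\mathcal H$ of the product kernel consists of functions $F:\mathbb R\to H$ with finite norm

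$$\|F\|^2=\frac1{2\pi b}\int(\kappa^2+\omega^2)^{r/2}\|\hat F(\omega)\|^2d\omega,\qquad \hat F(\omega)=\int e^{-i\omega a}F(a)\,da .$$

Write $F(a,x)=F(a)(x)$. Let $\Phi$ be the feature map of $\mathcal H$, and let $\mu_a=k_A(a,\cdot)\otimes\mu$. For a finite measure $\zeta$ on $[0,1]\times\mathcal X$, put $D_\zeta=\int\Phi\otimes\Phi\,d\zeta$ and

$$V_\zeta(a)=\langle\mu_a,(\mathrm{Id}+D_\zeta)^{-1}\mu_a\rangle=\max_{F\in\mathcal H}\Big\{2\langle F(a),\mu\rangle-\|F\|^2-\int F^2d\zeta\Big\}.\tag{3}$$

Gaussian conditioning gives $\operatorname{Var}[\tau(a)\mid y_B]=V_{\zeta_B}(a)$. By (3), $V_\zeta(a)$ is convex and nonincreasing in $\zeta$.

### B.1 A Lower Bound for Arbitrary Designs

**Lemma 6.** Let $\zeta_n/n\to\zeta$ weakly. For every closed interval $I\subset[0,1]$ of positive length,

$$\liminf_n\,n^\theta\int_IV_{\zeta_n}(a)\,da\ \ge\ c\,|I|\,J(\xi_I),\qquad \xi_I=\zeta(I\times\cdot)/|I|.\tag{4}$$

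If $\zeta=da\,\zeta_a(dx)$, then $\liminf_n n^\theta\int_0^1V_{\zeta_n}\,da\ge c\int_0^1J(\zeta_a)\,da$.

*Proof.* Fix $F\in C_c^\infty(\mathbb R;H)$ and let $\ell=n^{-1/r}$, so that $n\ell=\ell^{1-r}=n^\theta$. In (3), use the test function $F_a=n^{-\theta}F((\cdot-a)/\ell)$. After multiplication by $n^\theta$, the linear term is $2\langle F(0),\mu\rangle$, and

$$n^\theta\|F_a\|^2=\frac1{2\pi b}\int(\kappa^2\ell^2+\omega^2)^{r/2}\|\hat F\|^2d\omega\ \longrightarrow\ \frac1{2\pi b}\int|\omega|^r\|\hat F\|^2d\omega .$$

Let $G(x)=\int F(u,x)^2du$, which is continuous. Integrating first in $a$ gives

$$n^\theta\int_I\int F_a^2\,d\zeta_n\,da\le\frac1n\int_{I_n\times\mathcal X}G(x)\,d\zeta_n,$$

where $I_n$ is an $O(\ell)$-neighborhood of $I$. By the portmanteau theorem, the upper limit is at most $|I|\int G\,d\xi_I$. Plancherel's theorem now bounds the left side of (4) from below by

$$\frac{|I|}{2\pi}\int\Big[2\operatorname{Re}\langle\hat F,\mu\rangle-\big\langle\hat F,(|\omega|^r/b+C_{\xi_I})\hat F\big\rangle\Big]d\omega .$$

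This expression is continuous on $\mathcal H$, in which $C_c^\infty(\mathbb R;H)$ is dense. We may therefore take

$$\hat F(\omega)=\mathbf 1_{\{\delta<|\omega|<1/\delta\}}\,(|\omega|^r/b+C_{\xi_I})^{-1}\mu .$$

Let $\delta\to0$ and use

$$\frac1{2\pi}\int_{\mathbb R}\frac{d\omega}{|\omega|^r/b+\lambda}=c\,\lambda^{-\theta}.\tag{5}$$

This proves (4), including the case $J(\xi_I)=\infty$.

For the last claim, sum (4) over the dyadic intervals of one generation. For almost every $a$, we have $\xi_I\to\zeta_a$ weakly as the dyadic interval $I\ni a$ shrinks. This is Lebesgue differentiation applied to a countable dense subset of $C(\mathcal X)$. Lower semicontinuity and Fatou's lemma finish the proof. ∎

### B.2 Upper Bounds

We use the following case of Widom (1963). On an interval $I$, the integral operator of $k_A$ has eigenvalues $\alpha_i\sim b\,(\pi i/|I|)^{-r}$.

**Lemma 7.** If $J(\xi)<\infty$ and $\zeta=\mathrm{Leb}|_I\otimes\xi$, then $n^\theta\int_IV_{n\zeta}\,da\to c\,|I|\,J(\xi)$.

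*Proof.* The operator $T_I=\int_Ik_A(a,\cdot)\otimes k_A(a,\cdot)\,da$ has nonzero eigenvalues $\alpha_i$. We have $D_\zeta=T_I\otimes C_\xi$ and $\int_I\mu_a\otimes\mu_a\,da=T_I\otimes(\mu\otimes\mu)$. Taking a trace gives

$$\int_IV_{n\zeta}\,da=\sum_i\alpha_i\,v_\xi(n\alpha_i)=\sum_j\langle\mu,e_j\rangle^2\,S(n\lambda_j),\qquad S(t)=\sum_i\frac{\alpha_i}{1+t\alpha_i}.\tag{6}$$

Comparison with the integral (5) gives $t^\theta S(t)\to c|I|$ as $t\to\infty$. Since $S$ is bounded, $t^\theta S(t)$ is bounded on $(0,\infty)$. Dominated convergence in $j$ proves the claim. ∎

**Lemma 8.** Let $B_n$ consist of $n$ independent draws from any law $\zeta$ on $[0,1]\times\mathcal X$. Then

$$\mathbb ER(B_n)\le(1+o(1))\int_0^1V_{n\zeta}\,da .$$

*Proof.* Treat the first $\lfloor\sqrt n\rfloor$ draws as a pilot, and let $n_1$ be the number remaining. Let $\bar f$ and $\Sigma\preceq\mathrm{Id}$ be the posterior mean and covariance operator given the pilot. We claim that

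$$\epsilon_n:=\mathbb E\sup_{z\in\operatorname{supp}\zeta}\langle\Phi(z),\Sigma\Phi(z)\rangle\to0 .$$

Cover the support by finitely many sets of positive mass on which $\Phi$ varies by at most $\delta$. The average of $j$ outcomes from such a set predicts $f$ at any of its points with mean squared error at most $\delta^2+1/j$. Each set receives a diverging number of pilot points, so bounded convergence proves the claim.

Fix $a$ and a deterministic $u\in L^2(\zeta)$. Estimate $\tau(a)$ by

$$\int\bar f(a,x)\,Q(dx)+\frac1{n_1}\sum_iu(z_i)\big(y_i-\bar f(z_i)\big),$$

where the sum runs over the remaining draws. Given all inputs, its mean squared error is

$$\Big\|\Sigma^{1/2}\Big(\mu_a-\frac1{n_1}\sum_iu(z_i)\Phi(z_i)\Big)\Big\|^2+\frac1{n_1^2}\sum_iu(z_i)^2 .$$

The posterior mean does at least as well. Averaging over the inputs gives

$$\mathbb EV_{\zeta_{B_n}}(a)\le\Big\|\mu_a-\int u\Phi\,d\zeta\Big\|^2+\frac1t\int u^2d\zeta,\qquad t=\frac{n_1}{1+\epsilon_n}.$$

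For $u=t(\mathrm{Id}+tD_\zeta)^{-1}\mu_a$, the right side equals $V_{t\zeta}(a)$. This is at most $(n/t)V_{n\zeta}(a)$, and $n/t\to1$. ∎

### B.3 Proof of Theorem 1

Write $\zeta_a=g(a,\cdot)\beta$ and $L=c\int J(\zeta_a)\,da$. This is finite because $\zeta_a\ge(\min g)\beta$.

Given $\epsilon\in(0,1)$, partition $[0,1]$ into intervals $I$ such that $g(a,x)\ge(1-\epsilon)g(a',x)$ for all $a,a'\in I$ and all $x$. Then $\zeta\ge(1-\epsilon)\mathrm{Leb}|_I\otimes\zeta_{a'}$ for every $a'\in I$. Lemma 7 gives

$$\limsup_n n^\theta\int_IV_{n\zeta}\,da\le(1-\epsilon)^{-\theta}c\,|I|\,J(\zeta_{a'}).$$

Average over $a'\in I$, sum over $I$, and let $\epsilon\to0$. Lemma 8 then yields $\limsup\mathbb E[n^\theta R(B_n)]\le L$.

Almost surely $\zeta_{B_n}/n\to\zeta$ weakly, so Lemma 6 gives $\liminf n^\theta R(B_n)\ge L$. By bounded convergence, $\mathbb E(L-n^\theta R(B_n))_+\to0$. Together with the bound on the mean, this gives convergence in $L^1$. ∎

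### B.4 Proof of Theorem 2

**Part (a).** Any sequence of $n$-point sets has subsequences along which $\zeta_{B_n}/n$ converges weakly. Inequality (4) with $I=[0,1]$ therefore gives $\liminf n^\theta R^*_{n,N}\ge cJ(\xi^*)$.

For the upper bound, choose continuous probability densities $g_j$ with respect to $P$ such that $g_jP\to\xi^*$ weakly. This is possible because $P$ has support $\mathcal X$. Fix $\delta\in(0,1)$ and put $\xi_j=((1-\delta)g_j+\delta)P$.

Accept pool units independently with probability proportional to $((1-\delta)g_j(x)+\delta)/p(a,x)$. Accepted units are i.i.d. with law $\mathrm{Leb}\otimes\xi_j$. Since $n/N\to0$, the first $n$ of them lie in the pool with probability tending to one. Theorem 1 gives $n^\theta R^*_{n,N}\le cJ(\xi_j)+o_P(1)$. By Lemma 5,

$$J(\xi_j)\to J\big((1-\delta)\xi^*+\delta P\big)\le(1-\delta)^{-\theta}J(\xi^*).$$

Letting $j\to\infty$ and then $\delta\to0$ proves convergence of the risk.

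Now let $B_n$ be asymptotically optimal. By passing to subsequences, we may assume that $n^\theta R(B_n)\to cJ(\xi^*)$ almost surely. Fix such an outcome and a weak limit point $\zeta$ of $\zeta_{B_n}/n$. For $u\in(0,1)$ with $\zeta(\{u\}\times\mathcal X)=0$, inequality (4) and convexity give

$$J(\xi^*)\ge uJ(\xi_{[0,u]})+(1-u)J(\xi_{[u,1]})\ge J(\xi_{[0,1]})\ge J(\xi^*).$$

Strict convexity forces $\xi_{[0,u]}=\xi^*$. This holds for all but countably many $u$, so $\zeta=\mathrm{Leb}\otimes\xi^*$.

**Part (b).** Almost surely the empirical law of the pool converges to $\Pi$. For any subsets $B_n$ of size $n$, a weak limit point of $\zeta_{B_n}/N$ is then dominated by $\Pi$ and has mass $\rho$. It thus equals $w\Pi$ for some $w\in\mathcal W_\rho$. Along the corresponding subsequence, Lemma 6 gives

$$\liminf N^\theta R(B_n)\ge c\,\mathcal J(w).\tag{7}$$

Conversely, fix $w\in\mathcal W_\rho$ and $\delta\in(0,1/2)$. Choose continuous $[0,1]$-valued functions $w_j\to w$ $\Pi$-a.e. Accept units with probability $\tilde w_j=(1-2\delta)w_j+\delta\rho$. The acceptance rate $\rho_j$ tends to $(1-\delta)\rho$, so it lies in $((1-2\delta)\rho,\rho)$ for large $j$.

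With probability tending to one, the first $\lfloor(1-2\delta)\rho N\rfloor$ accepted units lie in the pool and fit the budget. Their law is $\tilde w_j\Pi/\rho_j$. Theorem 1 and homogeneity give

$$N^\theta R^*_{n,N}\le c\,(1-2\delta)^{-\theta}\mathcal J(\tilde w_j)+o_P(1).$$

All the measures $\tilde w_j(a,\cdot)\Pi_a$ dominate $\delta\rho(\min p)P$. Lemma 5(2) and bounded convergence give

$$\mathcal J(\tilde w_j)\to\mathcal J\big((1-2\delta)w+\delta\rho\big)\le(1-2\delta)^{-\theta}\mathcal J(w).$$

Together with (7), this proves $N^\theta R^*_{n,N}\to c\inf_{\mathcal W_\rho}\mathcal J$ in probability. The infimum is finite, as $w\equiv\rho$ shows.

Apply (7) to asymptotically optimal sets, along subsequences where their scaled risks converge almost surely. Every limit point $w$ minimizes $\mathcal J$, so a minimizer exists. Strict convexity makes it unique, which gives the stated convergence. ∎

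## C Singularity Analysis

Here $k_X$ is Gaussian, and we regard $H$ as a space of functions on $\mathbb R^d$. This changes neither $J$ nor the values of $h_t$ on $\mathcal X$. The functions $e^{-z\cdot z/2}z^\alpha/\sqrt{\alpha!}$, for $\alpha\in\mathbb N_0^d$, form an orthonormal basis of $H$. In particular, every element of $H$ extends to an entire function on $\mathbb C^d$.

**Definition 2.** A finite measure on $\mathcal X$ is *thick* if it dominates a nonzero measure $\beta$ such that $\beta(B(x,\delta))\le A\delta^s$ for all balls and some $s\in(d-1,d]$.

Every nonzero measure with a density is thick, as one sees by truncating the density.

The proof has three steps. Thickness makes $\psi_\xi$ entire. Symmetry prevents it from being constant. An optimal measure must then lie in a level set that is too small to carry a thick measure.

### C.1 Analyticity

**Lemma 9.** Let $\xi$ be thick and $L>0$. There is a constant $A$ such that every polynomial $q$ of degree at most $K$ satisfies

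$$\sup_{z\in\mathbb C^d,\,|z|\le L}|q(z)|\le A^{K+1}\|q\|_{L^2(\xi)} .$$

*Proof.* It suffices to treat the measure $\beta$ of Definition 2. After rescaling, assume it is a probability measure on $[0,1)^d$. Let $q\ne0$ and $U=\log|q|$, and choose $\gamma\in(d-s,1)$.

On any line where $q$ does not vanish identically, $U$ is a constant plus at most $K$ terms $\log|u-z|$ with $z\in\mathbb C$. The inequality $\log(1+t)\le t^\gamma/\gamma$ gives

$$\big|\log|u+\delta-z|-\log|u-z|\big|\le\gamma^{-1}\delta^\gamma\big(|u-\operatorname{Re}z|^{-\gamma}+|u+\delta-\operatorname{Re}z|^{-\gamma}\big).$$

Integrating along lines parallel to $y$ yields

$$\int_{[0,1]^d}|U(x+y)-U(x)|\,dx\le AK|y|^\gamma .$$

Let $U_j$ be obtained by averaging $U$ over dyadic cubes of side $2^{-j}$. The last bound gives $\|U-U_j\|_{L^1([0,1]^d)}\le AK2^{-j\gamma}$. The difference $U_{j+1}-U_j$ is constant on cubes of side $2^{-j-1}$, each of $\beta$-mass at most $A2^{-js}$. Hence

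$$\int|U_{j+1}-U_j|\,d\beta\le AK\,2^{j(d-s-\gamma)},$$

which is summable in $j$. The $U_j$ are uniformly bounded above and converge pointwise to $U$ in $[-\infty,\infty)$. The reverse Fatou lemma and Jensen's inequality give

$$U_0-AK\le\int U\,d\beta\le\log\|q\|_{L^2(\beta)} .$$

Finally, for $|z_0|\le L$ and all $z\in\mathbb C$,

$$\log|z_0-z|\le\int_0^1\log|u-z|\,du+A,$$

as one checks separately for $|z|\le2$ and $|z|>2$. Factor $q$ in one variable at a time and apply this bound to each root. The result is $\log|q(z)|\le U_0+dAK$ for $|z|\le L$, which completes the proof. ∎

**Lemma 10.** If $\xi$ is thick, then $J(\xi)<\infty$ and formula (2) defines an entire function on $\mathbb C^d$.

*Proof.* Fix $0<\epsilon<(1-\theta)/2$ and a ball $\{|z|\le L\}$ containing $\mathcal X$. We first show that

$$\sup_{|z|\le L}|h(z)|\le A\,\|h\|_{L^2(\xi)}^{1-\epsilon}\,\|h\|^\epsilon\qquad(h\in H).\tag{8}$$

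Let $\|h\|=1$ and $\eta=\|h\|_{L^2(\xi)}\le\xi(\mathcal X)^{1/2}$. Truncate the Taylor series of $e^{z\cdot z/2}h(z)$ at degree $K$. By Cauchy–Schwarz, the error on the ball is at most $\delta_K=(\sum_{j>K}L^{2j}/j!)^{1/2}$. Lemma 9 gives, for some $A_0>1$,

$$\sup_{|z|\le L}|h(z)|\le A_0^{K+1}(\eta+\delta_K).$$

Since $\delta_K$ decays faster than any exponential, $\delta_K\le AA_0^{-K/\epsilon}$. Take the least $K\ge0$ with $A_0^{-K/\epsilon}\le\eta$, or let $K\to\infty$ if $\eta=0$. This proves (8).

Put $M_t=\sup_{|z|\le L}|h_t(z)|$. By (1), we have $v_\xi(t)\le M_t$, $\|h_t\|^2\le v_\xi(t)$ and $\|h_t\|^2_{L^2(\xi)}\le v_\xi(t)/t$. Thus (8) gives $M_t\le AM_t^{1/2}t^{-(1-\epsilon)/2}$, and so

$$v_\xi(t)\le M_t\le A\,t^{-1+\epsilon}.$$

Also $M_t$ is bounded, because $\|h_t\|\le\|\mu\|$. By the choice of $\epsilon$, both $\int M_t\,dm$ and $\int tM_t^2\,dm$ are finite. The first gives $J(\xi)<\infty$. The second gives uniform convergence of (2) on the ball, and $L$ can be arbitrarily large. ∎

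### C.2 The Sensitivity Is Not Constant

**Lemma 11.** If $Q$ is symmetric and $\xi$ is thick, then $\psi_\xi$ is not constant on $\mathbb R^d$.

*Proof.* Suppose it is constant. Scaling $\xi$ only scales $\psi_\xi$, so let $\xi$ be a probability measure. Move the origin to a fixed point of $\iota$, and choose a unit vector $\mathbf e$ with $\iota\mathbf e=-\mathbf e$.

Apply Lemma 5(4) on the compact set $\mathcal X\cup\iota\mathcal X$. It shows that $\xi$ is the unique minimizer of $J$ there. The kernel and $Q$ are invariant under $\iota$, so $\xi$ is invariant too. Uniqueness in (1) then gives $h_t\circ\iota=h_t$.

The entire function $y\mapsto h_t(y\mathbf e)$ is therefore even and real on $\mathbb R$. Consequently **$h_t(iy\mathbf e)$ is real for all real $y$.**

We have $h_t=\mu-tC_\xi h_t=\int\phi\,d(Q-th_t\xi)$. Let $\chi_t$ be the image of the signed measure $e^{-|x|^2/2}(Q-th_t\xi)$ under $x\mapsto\mathbf e\cdot x$. It has compact support, and

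$$h_t(iy\mathbf e)=e^{y^2/2}\,\check\chi_t(y),\qquad\check\chi_t(y)=\int e^{iyu}\chi_t(du).$$

By Lemma 10, $\psi_\xi$ is constant on all of $\mathbb C^d$. Evaluating it at $iy\mathbf e$ gives

$$\int t\,\check\chi_t(y)^2\,m(dt)=\psi_\xi(0)\,e^{-y^2}.$$

The integrand is nonnegative, since $\check\chi_t(y)$ is real. Multiply by $e^{y^2/2}$ and integrate in $y$. Tonelli's theorem gives $\int\check\chi_t(y)^2e^{y^2/2}dy<\infty$ for almost every $t$.

For these $t$, Fourier inversion shows that $\chi_t$ has an entire density. A compactly supported measure with an entire density is zero, so $h_t(0)=\check\chi_t(0)=0$. This contradicts $h_t(0)\to\mu(0)>0$ as $t\to0$. ∎

### C.3 Proof of Theorem 3

A level set of a nonconstant real analytic function $\psi$ on $\mathbb R^d$ has Hausdorff dimension at most $d-1$. Indeed, $\psi-\lambda$ vanishes to finite order at each of its zeros. Each zero therefore lies on one of the countably many smooth hypersurfaces $\{\partial^\alpha(\psi-\lambda)=0,\ \nabla\partial^\alpha\psi\ne0\}$.

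**Part (a).** Suppose $\xi^*$ is thick, with $\beta$ and $s$ as in Definition 2. By Lemma 5(4), $\beta$ is carried by a level set of $\psi_{\xi^*}$. By Lemmas 10 and 11, that set has dimension at most $d-1$. The mass distribution principle says that its dimension is at least $s>d-1$. Hence $\xi^*$ is not thick.

For $s\in(d-1,d)$ and $M\in\mathbb N$, consider the closed set

$$E_{s,M}=\{x:\ \xi^*(B(x,\delta))\le M\delta^s\text{ for all }\delta>0\}.$$

The restriction of $\xi^*$ to $E_{s,M}$ gives each open ball of radius $\delta$ mass at most $M(2\delta)^s$. This restriction must vanish, since $\xi^*$ is not thick. So $\xi^*$ is carried by $Z_s=\mathcal X\setminus\bigcup_ME_{s,M}$.

On $Z_s$ we have $\limsup_{\delta\to0}\delta^{-s}\xi^*(B(x,\delta))=\infty$. A Borel set on which this upper density exceeds $M$ has $s$-dimensional Hausdorff measure at most $A/M$ (Falconer, 2003, Prop. 4.9). Hence $\dim Z_s\le s$. Intersecting over rational $s$ gives a set of full $\xi^*$-measure and dimension at most $d-1$.

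If $Q$ has a density, it gives this set no mass. Suppose also that a nonzero real polynomial $q$ vanishes $\xi^*$-a.e. Then $h=e^{-|x|^2/2}q^2$ lies in $\ker C_{\xi^*}$, while $\langle h,\mu\rangle=\int h\,dQ>0$. This would give $J(\xi^*)=\infty$, which is impossible.

**Part (b).** Lemma 10 gives $J(P)<\infty$. Put $\xi_a=w^*(a,\cdot)\Pi_a$ and $\Psi(a,x)=\psi_{\xi_a}(x)$. Integrate Lemma 5(3) over $a$, using monotone convergence. Optimality of $w^*$ gives

$$\int\Psi w\,d\Pi\le\int\Psi w^*\,d\Pi<\infty\qquad\text{for all }w\in\mathcal W_\rho .$$

Moving selection probability from lower to higher values of $\Psi$ would increase this linear functional. So there is a number $\lambda$ such that $w^*=1$ a.e. on $\{\Psi>\lambda\}$ and $w^*=0$ a.e. on $\{\Psi<\lambda\}$.

For almost every $a$ we have $J(\xi_a)<\infty$, so $\xi_a\neq0$. This measure has a density and is therefore thick. By Lemmas 10 and 11, the set $\{x:\Psi(a,x)=\lambda\}$ is Lebesgue null. Fubini's theorem gives $w^*=\mathbf 1_{\{\Psi>\lambda\}}$ $\Pi$-a.e. ∎

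## D The Cost of Trial Emulation

### D.1 Proof of Theorem 4

**Part (a).** Both kernels have a spectral density that is bounded below near the origin. Their functions $h\in H$ on $\mathbb R^d$ vanish at infinity. They also extend holomorphically to a fixed tube around $\mathbb R^d$, on which $|h(z)|\le A\|h\|$.

Take $\xi=Q$. Substituting $h=u/t$ in (1) shows that $th_t$ minimizes $\|u\|^2+t\int(u-1)^2dQ$.

Choose a real Schwartz function $g_0$ with compactly supported Fourier transform and $g_0(0)=1$. Fix an integer $j$ with $d/(2j)<1-\theta$, and put

$$u_L(x)=1-\big(1-g_0(x/L)\big)^j .$$

For large $L$, the Fourier formula for the norm gives $\|u_L\|^2\le AL^d$. Also $|u_L-1|\le AL^{-j}$ on $\mathcal X$. Comparing $th_t$ with $u_L$ at $L=t^{1/(2j)}$ gives $t^2\|h_t\|^2\le At^{d/(2j)}$ for large $t$. Hence $\int t\|h_t\|^2m(dt)<\infty$.

By dominated convergence, $\psi_Q$ is real analytic and vanishes at infinity. It is not identically zero, since $h_t\to\mu$ as $t\to0$. Its level sets are therefore Lebesgue null, so it cannot be constant $Q$-a.e. Lemma 5(4) gives $Q\ne\xi^*$, and hence $\Gamma>1$.

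**Part (b).** Embeddings and covariance operators of product measures are tensor products. Thus $J(\xi^{\otimes d})=J_1(\xi)^d$, where $J_1$ is the one-dimensional criterion. Apply this to $Q_1$ and to the minimizer of $J_1$, and use part (a).

**Part (c).** Put $E=\|\mu\|^2=\int\mu\,dQ$ and $M=\max_{\mathcal X}\mu$. Restricting (1) to multiples of $\mu$ gives $v_{\xi^*}(t)\ge E^2/(E+tM^2)$. The inequality $\int h^2dQ\ge\langle h,\mu\rangle^2$ gives $v_Q(t)\le E/(1+tE)$. Integrating against $m$ yields

$$J(\xi^*)\ge E^{1+\theta}M^{-2\theta},\qquad J(Q)\le E^{1-\theta}.$$

Hence $\Gamma\le(M/E)^2$. ∎

### D.2 Justification of the Remarks

**Remark 1.** Mussmann (2026, Lemma 1 and Theorem 1) considers the risk $\operatorname{tr}(\Lambda+\sum_{i\in B}v_iv_i^\top)^{-1}$ with $\Lambda\succ0$, and sets $h_{\max}=\max_iv_i^\top\Lambda^{-1}v_i$. He shows that the reciprocal risk has submodularity ratio at least $1/(1+h_{\max})$. He deduces that greedy selection is within a factor $h_{\max}+e/(e-1)$ of the optimum.

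On a fixed pool, our risk is $\operatorname{tr}[W(\mathrm{Id}+\sum_{i\in B}\Phi_i\Phi_i^\top)^{-1}]$ for a finite matrix $W\succeq0$. Here we work in the span of the pool features, with one extra coordinate for the variance outside that span. If $W\succ0$, this is his problem with $\Lambda=W^{-1}$ and $v_i=W^{-1/2}\Phi_i$, so $h_{\max}\le k_{\max}$. In general, the bound on the submodularity ratio passes to the limit from $W+\epsilon\,\mathrm{Id}$.

**Remark 2.** Lemma 8 and identity (6) do not use the Matérn form. Together with Jensen's inequality, they give

$$n\,\mathbb ER(B_n)\sim\sum_i n\alpha_i\,v_\xi(n\alpha_i).$$

Injectivity of the embedding makes $H$ dense in $C(\mathcal X)$. Hence, as $t\to\infty$, the quantity $t\,v_\xi(t)$ increases to

$$\sup_{u\in H}\Big\{2\int u\,dQ-\int u^2d\xi\Big\}=1+\chi^2(Q\|\xi).$$

It is also at most $t\|\mu\|^2$.

For a Gaussian dose kernel, $\log\alpha_i\sim-i\log i$ (Widom, 1964). Put $K_n=\log n/\log\log n$ and fix $\epsilon\in(0,1)$. Then $n\alpha_i\to\infty$ uniformly for $i\le(1-\epsilon)K_n$, while $\sum_{i>(1+\epsilon)K_n}n\alpha_i\to0$. The sum is therefore asymptotic to $(1+\chi^2(Q\|\xi))K_n$. ∎
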